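\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A^N}
\newcommand{\semi}[1]{|#1|_{W^{s,\infty}}}
\DeclareMathOperator{\EML}{EML}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\Depth}{Depth}

\title{A Short Proof That EML Trees Are Universal Approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Germany, Abdo and Bakarji showed that trees of parametrized EML (Exp-Minus-Log) atoms approximate functions in $W^{s,\infty}$, with quantitative bounds on error, size and depth. We give a short, self-contained proof of their theorem. The approximant is an average of Taylor polynomials with Gaussian weights. Its error is bounded by the product and quotient rules, and its tree is read off from its formula. The argument also removes the logarithmic factor from the rate, makes the depth logarithmic, and works directly on the closed cube.
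\end{abstract}

\section{Introduction}
Many quantitative approximation theorems for compositional models follow a common plan: approximate the target locally by polynomials, join the pieces with a partition of unity, and realize the result in the model. This plan has been carried out for ReLU networks \cite{yarotsky} and for networks with smooth activations \cite{guhring,deryck}. The length of such a proof depends largely on how well the partition of unity suits the model.

The model considered here comes from the function $\EML(u,v)=e^u-\ln v$ of Odrzywo{\l}ek \cite{eml}. Germany, Abdo and Bakarji \cite{gab} gave this function six parameters and proved a universal approximation theorem in Sobolev norms for the resulting trees. Theirs is the only proof we know of. Following \cite{deryck}, it uses the Bramble--Hilbert lemma and an approximate partition of unity made of steep $\tanh$ functions. This requires tuning the steepness, estimating near and distant cells separately, and making three decompositions by sign to keep the logarithms defined.

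An EML tree can divide exactly, so it can turn positive weights into an exact partition of unity by normalizing them. Gaussian weights are especially convenient, because the quadratic part of the exponent cancels in the normalization. Our proof rests on this observation.

The approximant itself is classical. Normalized weighted averages go back to Shepard \cite{shepard}, and Farwig \cite{farwig} proved rates for such averages of Taylor polynomials with inverse-distance weights. Sobolev estimates for compactly supported weights appear in \cite{babuska,zuppa}. Normalized Gaussians, or softmax weights, are used in radial basis networks \cite{moody}, in mixtures of polynomial experts \cite{mendes,he}, and as a partition of unity for transformers \cite{shi}. The difference of logarithms at the top of our tree resembles the networks of \cite{calafiore}. Our addition block is a weighted form of an identity suggested in \cite[Remark 3]{gab} for negative inputs. We use none of the results of these papers in our proof.

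The contributions of this note are as follows:
\begin{itemize}
\item We prove the main theorem of \cite{gab} in full (Corollary \ref{cor:gab}) from Taylor's formula and one lemma on linear combinations of trees. A single estimate covers all cells and all orders of differentiation.
\item The same proof gives a stronger statement (Theorem \ref{thm:main}). On a grid of spacing $1/N$, the $W^{k,\infty}$ error is $O(N^{k-s})$ instead of $O(N^{k-s}\ln^kN)$, the depth is $O(\log N)$ instead of $O(N^d)$, and the tree is defined on the closed cube.
\end{itemize}

\section{Universal Approximation Theorem}
We work in the model of \cite{gab}. An \emph{atom} is a function
\begin{equation}
\EML_\theta(u,v)=\theta_1e^{\theta_2u+\theta_3}+\theta_4\ln(\theta_5v+\theta_6),\qquad\theta\in\R^6 .
\end{equation}
A \emph{tree} on $Q=[0,1]^d$ is either a coordinate $x_i$ or an expression $\EML_\theta(u,v)$, where $u,v$ are trees and $\theta_5v+\theta_6>0$ on $Q$. Each atom has its own parameters, and subtrees are never shared. The \emph{size} is the number of atoms, and the \emph{depth} is the largest number of atoms on a path from the root to a leaf. Throughout,
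\[
M=\binom{d+s-1}{s-1}
\]
is the number of monomials of degree less than $s$ in $d$ variables.

\subsection{Statement of the Theorem}
\begin{thm}[Universal approximation on the closed cube]\label{thm:main}
For $d,s\in\N$ there is a constant $C=C(d,s)>0$ with the following property. For every $f\in W^{s,\infty}(Q)$ and every integer $N\ge2$, there is a tree $g$ on $Q$ with
\begin{equation}\label{eq:cost}
\Size(g)\le(7d+1)(M+1)N^d,\qquad \Depth(g)\le2d+2\lceil\log_2(MN^d)\rceil+6,
\end{equation}
such that, for all integers $0\le k<s$,
\begin{equation}\label{eq:error}
\|f-g\|_{W^{k,\infty}(Q)}\le\frac{C\,\semi f}{N^{s-k}} .
\end{equation}
\end{thm}

\subsection{Outline of the Proof}
The proof is in Appendix \ref{app:proof}. It uses the Taylor estimate of Appendix \ref{app:notation} and the lemma of Appendix \ref{app:blocks}.

In Step 1 we dilate the cube by $N$ and average the Taylor polynomials at the integer points with Gaussian weights. The error is a quotient $H/W$, where $W$ is the sum of the weights and $H$ is the weighted sum of the Taylor remainders. In Step 2 we bound this quotient. The remainders grow polynomially and the weights decay exponentially, so the derivatives of $H$ are $O(N^{-s})$, while $W$ is bounded below and has bounded derivatives. In Step 3 we write the average as $\exp(\ln U-\ln V)-K$, where $U$ and $V$ are linear combinations of simple exponentials, and count atoms.

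\subsection{Corollary and Remarks}
Theorem \ref{thm:main} contains the main theorem of \cite{gab}. In that paper $R>0$ is a fixed threshold beyond which the first $k$ derivatives of $\tanh$ decrease in absolute value. Only its positivity matters here.

\begin{cor}[{\cite[Theorem 1]{gab}}]\label{cor:gab}
Let $d,s\in\N$, $f\in W^{s,\infty}(Q)$ and $R,\delta>0$. There are constants $\mathcal C_k=\mathcal C(d,k,s,f)>0$ and $N_0(d)>0$ such that, for each integer $N>N_0(d)$, some tree $g$ defined on $(0,1]^d$ satisfies
\begin{gather*}
\Size(g)\le2N^d\big((8d-3)M+63d\big)-3,\\
\Depth(g)\le4d+\max\{2M-4,7\}+2N^d+4,\\
\|f-g\|_{L^\infty((0,1]^d)}\le\Big(1+\frac\delta3\Big)\frac{\mathcal C_0}{N^s},
\end{gather*}
and, for $1\le k<s$,
\[
\|f-g\|_{W^{k,\infty}((0,1]^d)}\le3^d(1+\delta)(2(k+1))^{3k}\max\big\{R^k,\ln^k(\beta N^{s+d+2})\big\}\frac{\mathcal C_k}{N^{s-k}},
\]
where
\[
\beta=\frac{k^32^d\sqrt d\,\max\{1,\|f\|_{W^{k,\infty}(Q)}^{1/2}\}}{\delta\min\{1,\sqrt{\mathcal C_k}\}} .
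\]
\end{cor}

\begin{proof}
Take $N_0=1$, the tree of Theorem \ref{thm:main}, and $\mathcal C_k=C(1+\semi f)\max\{1,R^{-k}\}$. Both error bounds follow from \eqref{eq:error}. The size bound follows from \eqref{eq:cost}, because $7d+1\le16d-6$ and $7d+4\le126d$. Finally, $\lceil\log_2n\rceil\le n-1$ for $n\in\N$, so
\[
\Depth(g)\le2d+2(M-1)+2(N^d-1)+6\le4d+(2M-4)+2N^d+4.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:constant}
The theorem in \cite{gab} asserts only that the constants $\mathcal C_k$ exist. Its proof, which assumes $N>5d^2$ and $\delta<5/6$, uses the values
\begin{equation}\label{eq:theirs}
\mathcal C_k=\max_{0\le m\le k}\frac{\pi^{1/4}\sqrt s\,(5d^2)^{s-m}}{(s-m-1)!}\,\semi f .
\end{equation}
Under the same assumptions, our tree satisfies the bounds with these values too. We check this in Appendix \ref{app:constants}, which is not needed for Theorem \ref{thm:main} or Corollary \ref{cor:gab}.
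\end{rem}

\begin{rem}
Theorem \ref{thm:main} holds on every box $\prod_i[a_i,b_i]$ with $a_i<b_i$, with $C$ depending also on the box. To see this, substitute $(x_i-a_i)/(b_i-a_i)$ for $x_i$. Each function \eqref{eq:h} below becomes a constant multiple of $\exp\big(\sum_i\alpha_i\ln(x_i+b_i-2a_i)+\sum_i\lambda_ix_i\big)$ for suitable $\lambda_i$, so the size and depth do not change. This gives the extensions proposed in \cite[Remarks 2 and 3]{gab}.
\end{rem}

\section{Discussion}
The simplification comes from not imitating indicator functions. Any rapidly decaying weight localizes a Taylor remainder well enough, and exact division makes the weights sum to one. After dilation, the width of the weights does not depend on $N$, which is why no factor $\ln^kN$ appears.

As in \cite{gab}, the parameters are unrestricted real numbers, and intermediate values can be very large. The result therefore concerns expressivity, and says nothing about training or numerical stability. We also leave open the question in \cite{gab} of comparable bounds for the parameter-free EML function.

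\appendix
\section{Notation and Sobolev Spaces}\label{app:notation}
We use standard multi-index notation. For $y\in\R^d$, $|y|$ is the Euclidean norm and $|y|_1=\sum_i|y_i|$. As in \cite{gab},
\[
|F|_{W^{m,\infty}}=\max_{|\alpha|=m}\|D^\alpha F\|_{L^\infty},\qquad \|F\|_{W^{k,\infty}}=\max_{0\le m\le k}|F|_{W^{m,\infty}} .
\]
On a closed cube, a function $F\in W^{s,\infty}$ has a $C^{s-1}$ representative whose derivatives of order $s-1$ are Lipschitz for $|\cdot|_1$ with constant $\semi F$ (mollify and integrate along segments; cf.\ \cite[Section 9.1]{brezis}). Let $T_z$ be its Taylor polynomial of order $s-1$ at a point $z$ of the cube. Taylor's estimate states that, for all $y$ in the cube,
\begin{equation}\label{eq:taylor}
|D^\alpha(F-T_z)(y)|\le\semi F\,\frac{|y-z|_1^{\,s-|\alpha|}}{(s-|\alpha|)!},\qquad|\alpha|<s.
\end{equation}
For $|\alpha|=s-1$ this is the Lipschitz bound. Each lower order follows from the one above it by integrating along the segment from $z$ to $y$, since $D^\alpha(F-T_z)(z)=0$.

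\section{Required Building Blocks}\label{app:blocks}
\begin{lem}\label{lem:blocks}
Let $u,u_1,\dots,u_m$ be trees on $Q$, with $m\ge2$, and let $a,b,c\in\R$.
\begin{enumerate}
\item[(i)] One additional atom gives $e^{au+b}+c$. If $u+c>0$ on $Q$, one additional atom gives $\ln(u+c)$.
\item[(ii)] Any real linear combination of $u_1,\dots,u_m$ is a tree of size $\sum_i\Size(u_i)+3(m-1)$ and depth at most $\max_i\Depth(u_i)+2\lceil\log_2m\rceil$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), use $\EML_{(1,a,b,c,0,e)}(u,x_1)$ and $\EML_{(0,0,0,1,1,c)}(x_1,u)$, where $e$ is Euler's number.

For (ii), let $u,v$ be trees and $\lambda,\mu\in\R$. Since $u$ is continuous on the compact set $Q$, we can choose $c$ with $u+c>0$. Then
\[
\lambda u+\mu v=\EML_{(\lambda,1,0,1,1,0)}\big(\ln(u+c),\,e^{\mu v-\lambda c}\big).
\]
So merging two terms costs three atoms and two levels. Merging $m$ terms in pairs takes $m-1$ merges in $\lceil\log_2m\rceil$ rounds.
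\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
\begin{proof}
The letter $C$ denotes constants that depend only on $d$ and $s$.

\medskip\noindent\textbf{Step 1. Definition of the Approximant.}
Put $F(y)=f(y/N)$ on $[0,N]^d$ and $L=\semi F=N^{-s}\semi f$. For $j\in\A=\{1,\dots,N\}^d$, let $T_j$ be the Taylor polynomial of $F$ of order $s-1$ at $j$. With all sums taken over $\A$, define
\[
w_j(y)=e^{-s|y-j|^2},\qquad W=\sum_jw_j,\qquad G=\frac1W\sum_jw_jT_j,\qquad g(x)=G(Nx).
\]
Then
\[
F-G=\frac HW,\qquad\text{where}\quad H=\sum_jw_j\,(F-T_j).
\]

\medskip\noindent\textbf{Step 2. The Error Estimate.}
Let $|\alpha|<s$ and $y\in[0,N]^d$. Each derivative of $w_j$ is $w_j$ times a fixed polynomial in $y-j$, and a Gaussian times a polynomial decays faster than any exponential. Hence \eqref{eq:taylor} and the product rule give
\[
|D^\alpha w_j(y)|\le Ce^{-|y-j|_1},\qquad\big|D^\alpha\big(w_j(F-T_j)\big)(y)\big|\le CLe^{-|y-j|_1}.
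\]
Since $\sum_{n\in\mathbb Z}e^{-|t-n|}\le2/(1-e^{-1})<4$ for all real $t$, we have $\sum_je^{-|y-j|_1}\le4^d$. Therefore
\[
|D^\alpha W(y)|\le C,\qquad|D^\alpha H(y)|\le CL.
\]
Also $W(y)\ge e^{-sd}$, because some $j\in\A$ has $|y_i-j_i|\le1$ for all $i$. By the quotient rule, the derivatives of $1/W$ of order less than $s$ are bounded by $C$, and so $|D^\alpha(H/W)|\le CL$. For $|\alpha|\le k<s$ and $x\in Q$, this gives
\[
|D^\alpha(f-g)(x)|=N^{|\alpha|}\,\big|\big(D^\alpha(F-G)\big)(Nx)\big|\le CN^{k-s}\semi f,
\]
which is \eqref{eq:error}.

\medskip\noindent\textbf{Step 3. Constructing the EML Tree.}
Choose a constant $K$ with $g+K>0$ on $Q$. Cancelling the factor $e^{-sN^2|x|^2}$ common to all the $w_j(Nx)$, we get $g+K=U/V$, where
\[
U(x)=\sum_je^{-s|j|^2}\big(T_j(Nx)+K\big)e^{2sNj\cdot x},\qquad V(x)=\sum_je^{-s|j|^2}e^{2sNj\cdot x}.
\]
Both $V$ and $U=(g+K)V$ are positive on $Q$, so
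\begin{equation}\label{eq:top}
g=\exp(\ln U-\ln V)-K.
\end{equation}
Expand each polynomial $T_j(Nx)+K$ in the variables $1+x_1,\dots,1+x_d$. This writes $U$ as a linear combination of the $MN^d$ functions
\begin{equation}\label{eq:h}
h_{\alpha,j}(x)=\exp\Big(\sum_{i=1}^d\alpha_i\ln(1+x_i)+\sum_{i=1}^d2sNj_i\,x_i\Big),\qquad|\alpha|<s,\quad j\in\A,
\end{equation}
while $V$ is a linear combination of the $N^d\ge2$ functions $h_{0,j}$.

We now count with Lemma \ref{lem:blocks}. The exponent in \eqref{eq:h} is a linear combination of the $2d$ trees $\ln(1+x_i)$ and $x_i$. Thus $h_{\alpha,j}$ has size $d+3(2d-1)+1=7d-2$ and depth at most $2\lceil\log_2(2d)\rceil+2\le2d+2$. It follows that
\[
\Size(U)\le(7d+1)MN^d-3,\qquad\Size(V)\le(7d+1)N^d-3,
\]
and that both depths are at most $2d+2+2\lceil\log_2(MN^d)\rceil$. Formula \eqref{eq:top} adds $2+3+1=6$ atoms and $1+2+1=4$ levels. This proves \eqref{eq:cost}.
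\end{proof}

\section{Explicit Constants for Remark \ref{rem:constant}}\label{app:constants}
This optional appendix repeats Step 2 with numerical constants, for the same tree $g$. Put $\phi_j=w_j/W$ and fix $z\in[0,N]^d$.

\medskip\noindent\textbf{Moments.}
The numbers $\phi_j(z)$ form a product probability distribution on $\A$. Its $i$th marginal gives the integer $n$ mass at most $e^{s(1-(n-z_i)^2)}$. The function $t^2e^{1-t^2}$ decreases for $t\ge1$. Separating the terms with $|j_i-z_i|\le2$, we obtain
\[
\sum_j\phi_j(z)\,|j_i-z_i|^{2s}\le4^s+2\sum_{n\ge2}\big(n^2e^{1-n^2}\big)^s\le4^s+1\le3^{2s}.
\]
By H\"older's inequality, for every multi-index $\gamma$ and integer $p\ge0$ with $|\gamma|+p\le2s$,
\begin{equation}\label{eq:moments}
\sum_j\phi_j(z)\,|(j-z)^\gamma|\,|j-z|_1^p\le3^{|\gamma|}(3d)^p.
\end{equation}

\medskip\noindent\textbf{Derivatives.}
Let $\psi_{j,\gamma}(y)=(j-z)^\gamma\phi_j(y)$ and $\mu_\gamma=\sum_j\psi_{j,\gamma}$, and let $e_i$ be the $i$th unit multi-index. Differentiating in $y$ gives
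\[
\partial_i\psi_{j,\gamma}=2s\,(\psi_{j,\gamma+e_i}-\psi_{j,\gamma}\mu_{e_i}),\qquad\partial_i\mu_\gamma=2s\,(\mu_{\gamma+e_i}-\mu_\gamma\mu_{e_i}).
\]
By induction on $l=|\nu|$, the derivative $D^\nu\phi_j$ is $(2s)^l$ times a signed sum of at most $2^l\,l!$ products $\psi_{j,\gamma_0}\mu_{\gamma_1}\cdots\mu_{\gamma_q}$. Here $q\le l$, $\gamma_0+\dots+\gamma_q=\nu$, and the multi-indices do not depend on $j$. For $l\le k<s$ and $p\le s$, applying \eqref{eq:moments} to each factor yields
\[
\sum_j|D^\nu\phi_j(z)|\,|j-z|_1^p\le(12s)^l\,l!\,(3d)^p\le(12sk)^l(3d)^p,
\]
with the convention $0^0=1$.

\medskip\noindent\textbf{Conclusion.}
Apply the Leibniz rule to $F-G=\sum_j\phi_j(F-T_j)$ at $z$. Using \eqref{eq:taylor}, the last estimate and the identity $\sum_{\nu\le\alpha}\binom\alpha\nu t^{|\nu|}=(1+t)^{|\alpha|}$, and then rescaling, we find
\[
\|f-g\|_{W^{k,\infty}(Q)}\le(1+12sk)^k\max_{0\le m\le k}\frac{(3d)^{s-m}}{(s-m)!}\,\frac{\semi f}{N^{s-k}}\le(1+12sk)^k\frac{\mathcal C_k}{N^{s-k}},
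\]
with $\mathcal C_k$ as in \eqref{eq:theirs}. This settles the case $k=0$, and shows that the error vanishes if $\semi f=0$. In the remaining cases, $\delta<5/6$ and $N>5d^2$ give $\beta\ge1$ and $\ln(\beta N^{s+d+2})\ge s$. Hence
\[
1+12sk\le(2(k+1))^3\ln(\beta N^{s+d+2}),
\]
and the $W^{k,\infty}$ bound of Corollary \ref{cor:gab} holds with the constants \eqref{eq:theirs}.

\end{document}
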